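\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ti}{{T\setminus i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{On the relaxation time and generalization\\ of non-convergent learning algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm whose weights never settle still generalizes if its long-run loss statistics are stable. With stability coefficient $\beta$ and $n$ samples, the optimal general bound on the gap is of order $\beta\log(1/\delta)+\sqrt{\log(1/\delta)/n}$. We show that mini-batch training does better. For any update rule with batch size $m$, a unique invariant measure and relaxation time $\tau$, the gap is at most $2\beta+O(\sqrt{\log(1/\delta)/n})$, provided that $m\tau\log n\log(1/\delta)\lesssim n$. Moreover, $\beta=O(m\tau/n)$. We then drop the stability hypothesis and bound the gap by the relaxation time on the observed training set alone. Examples show that all three bounds are optimal up to constants. No smoothness, convexity, contraction or reversibility is assumed.
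\end{abstract}

\section{Introduction}

With a constant step size, stochastic gradient descent (SGD) typically keeps moving for as long as it is run. Chandramoorthy, Loukas, Gatmiry and Jegelka \cite{clgj} therefore studied the time-averaged population and empirical risks, $R_S$ and $\hat R_S$. They introduced \emph{statistical algorithmic stability} (SAS), which asks that replacing one training point move each time-averaged loss by at most $\beta$. For losses in $[0,L]$, their Theorem~1 gives, with probability $1-\delta$,
\begin{equation}\label{eq:source}
R_S\le \hat R_S+\beta+2(n\beta+L)\sqrt{\frac{\log(2/\delta)}{2n}} .
\end{equation}

SAS is uniform stability of the time-averaged loss, so later results on uniform stability apply to it. The best of these \cite{nn1,nn2} gives
\begin{equation}\label{eq:sota}
|R_S-\hat R_S|\le C\beta\log(2/\delta)+CL\sqrt{\frac{\log(2/\delta)}{n}} ,
\end{equation}
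which cannot be improved for general stable algorithms \cite{dew,nn2}. Further progress must use the way training interacts with the data. We use one property of SGD: each step sees only a random mini-batch.

\textbf{Contributions.}
Our first result (Theorem~\ref{thm:main}) removes the factor $\log(2/\delta)$ from the stability term of \eqref{eq:sota}. Up to constants, this deletes $n\beta$ from \eqref{eq:source}. The condition is that time averages relax within a fraction $c/(\log n\log(2/\delta))$ of an epoch.

Section~\ref{sec:relax} then bounds stability and generalization by the relaxation time itself. Theorem~\ref{thm:beta} gives $\beta\le CLm\tau/n$ for every update rule. Theorem~\ref{thm:local} requires neither SAS nor a relaxation bound on any other training set, so it covers algorithms for which \eqref{eq:sota} is vacuous. Section~\ref{sec:examples} gives matching lower bounds.

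\subsection{Related work}

\paragraph{Uniform stability.} The argument for \eqref{eq:source} goes back to \cite{be}. Its factor $\sqrt n$ was reduced to logarithms in \cite{fv,bkz} and removed in \cite{nn1,nn2}. Our upper bounds do not use these results. One of our examples borrows the selection of a rare extreme feature from \cite{dew}.

\paragraph{Training as a Markov chain.} Theorem~2 of \cite{clgj} relates $\beta$ to a mixing rate through the perturbation theory of \cite{rs}, assuming that the gradient is Lipschitz in the data. Time-uniform stability bounds under smoothness and dissipativity or curvature conditions appear in \cite{fr,zhu}. The bounds of \cite{dupuis} use a modified log-Sobolev inequality for a data-independent chain, together with its discrepancy from the training chain. Our Lemma~\ref{lem:pert} adapts standard $L^2$ perturbation theory (see \cite{nr}). Iterating a one-sided comparison of kernels, as in our proof of Theorem~\ref{thm:local}, is also done in \cite{mou}.

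\paragraph{Subsampling.} Subsampling alone gives generalization in adaptive data analysis \cite{blanc} and stability for bagging \cite{sbw}. Lemma~\ref{lem:cov} is essentially the covariance computation of \cite{sbw}. The new difficulty is that an invariant measure depends on infinitely many batches, and a short relaxation time does not make the chain forget a fixed initialization quickly. We address this with a leave-one-out identity in the spirit of Stein's method \cite{stein}, iterated over the sample size.

\section{Mini-batch algorithms as Markov chains}

Throughout, $c$ and $C$ are positive absolute constants, $\mu g=\int g\,d\mu$, and $\Ti$ is the sample $T$ without its $i$th entry. Samples may have repeated entries.

\subsection{The learning dynamics}

The data space $\mathcal Z$ and the state space $\W$ are standard Borel, and the loss $\ell:\mathcal Z\times\W\to[0,L]$ is measurable. The training set is $S=(z_1,\dots,z_n)\sim\D^n$ with $n\ge m$.

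On a sample $T$, a \emph{mini-batch algorithm} draws $m$ uniformly random indices at each step, independently of the past. Indices within a batch may be drawn with or without replacement. The algorithm then applies a fixed, possibly randomized, measurable rule to the current state and the $m$ data points. This defines a Markov kernel $P_T$. Constant-step SGD is an example, with or without momentum, clipping and added noise. Auxiliary variables are counted as part of the state.

\begin{assumption}\label{ass}
For every sample $T$ with at least $m$ entries, $P_T$ has exactly one invariant probability measure $\mu_T$.
\end{assumption}

This assumption is in force throughout. The map $T\mapsto\mu_T$ is measurable because its graph is Borel. By the ergodic theorem, from $\mu_S$-almost every initial state the time average of $\ell(z,w_t)$ tends to $\langle\ell_z\rangle_S=\mu_S\ell(z,\cdot)$. As in \cite{clgj}, put
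\[
R_S=\E_{z\sim\D}\langle\ell_z\rangle_S,\qquad \hat R_S=\frac1n\sum_{i=1}^n\langle\ell_{z_i}\rangle_S .
\]
With $\bar\ell(z,w)=\E_{z'\sim\D}\ell(z',w)-\ell(z,w)$ and $\bar\ell_i=\bar\ell(z_i,\cdot)$, we have $R_S-\hat R_S=\frac1n\sum_i\mu_S\bar\ell_i$.

\subsection{Relaxation of time averages}

\begin{definition}[Relaxation time, after \cite{chat}]
The relaxation time $\tau_T$ is the least positive integer $\tau$ such that
\[
\|g-\mu_Tg\|_{L^2(\mu_T)}\le\tau\,\|g-P_Tg\|_{L^2(\mu_T)}\qquad\text{for all }g\in L^2(\mu_T).
\]
It is infinite if there is no such integer.
\end{definition}

Chatterjee \cite{chat} showed that this quantity characterizes the time needed for empirical averages of a finite chain to converge. It allows periodic behavior: a deterministic cycle of length $d$ never mixes, yet its relaxation time is of order $d$.

\begin{remark}\label{rem:compare}\rm
Two familiar conditions bound $\tau_T$. A Poincar\'e inequality
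\begin{equation}\label{eq:poincare}
\langle g,(I-P_T)g\rangle_{\mu_T}\ge\gamma\Var_{\mu_T}g
\end{equation}
gives $\tau_T\le\lceil1/\gamma\rceil$ by Cauchy--Schwarz. Alternatively, suppose that $\sup_w\|P_T^s(w,\cdot)-\mu_T\|_{\rm TV}\le C_0\lambda^s$ for all $s$, with $C_0\ge1$ and $\lambda<1$. By interpolation, $P_T^s$ has norm at most $\min\{1,2\sqrt{C_0\lambda^s}\}$ on mean-zero functions. Summing over $s$ gives $\tau_T\le C\log(2C_0)/(1-\lambda)$.
\end{remark}

\section{Statistical stability implies sub-Gaussian generalization}

\subsection{The stability coefficient}

\begin{definition}[\cite{clgj}]
An algorithm is $\beta$-SAS if $|\langle\ell_z\rangle_S-\langle\ell_z\rangle_{S'}|\le\beta$ for all $z$ and all samples $S,S'$ of size $n$ that differ in one entry.
\end{definition}

This controls two effects at once: the effect of a training point on its own loss, and its effect on the losses of the other points. The first biases the gap. The second makes the gap fluctuate and causes the term $\beta\log(2/\delta)$ in \eqref{eq:sota}. For a mini-batch algorithm that relaxes quickly, the second effect is no larger than ordinary sampling error.

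\subsection{The generalization bound}

\begin{theorem}\label{thm:main}
Let $n\ge2$, $\delta\in(0,1)$ and $\tau\in\mathbb N$. Consider a $\beta$-SAS mini-batch algorithm with $\tau_T\le\tau$ almost surely for i.i.d.\ samples $T$ of each size in $[n/2,n+1]$. If $m\tau\log n\log(2/\delta)\le cn$, then with probability at least $1-\delta$,
\[
|R_S-\hat R_S|\le2\beta+CL\sqrt{\frac{\log(2/\delta)}{n}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. It bounds the leave-one-out gap by the second term without using SAS, which enters only in the last step.

The gain over \eqref{eq:sota} can be polynomial in $n$. Take $L=1$, $m\tau=n^{2/3}$, $\beta=n^{-1/3}$ and $\log(2/\delta)=n^{1/4}$. Then \eqref{eq:source} is vacuous, \eqref{eq:sota} gives $n^{-1/12}$, and Theorem~\ref{thm:main} gives $n^{-1/3}$.

\section{Stability and generalization from the relaxation time}\label{sec:relax}

\subsection{A bound on the SAS coefficient}

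\begin{theorem}\label{thm:beta}
If $\tau_T\le\tau$ for every sample with $n\le|T|\le2n$, then the algorithm is $\beta$-SAS with $\beta=CLm\tau/n$.
\end{theorem}

The ratio $m\tau/n$ is the relaxation time measured in epochs. Unlike Theorem~2 of \cite{clgj}, the bound involves no Lipschitz constant and no prefactor from uniform ergodicity. When the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:beta} both hold, we obtain
\begin{equation}\label{eq:uniform}
|R_S-\hat R_S|\le CL\Big(\frac{m\tau}{n}+\sqrt{\frac{\log(2/\delta)}{n}}\Big).
\end{equation}

\subsection{A bound from the observed training set}

The preceding results assume bounds for training sets that the learner never sees. Is fast relaxation on $S$ itself enough? It is, even for the larger quantity
\[
\Gamma_S=\mu_S\Big|\frac1n\sum_{i=1}^n\bar\ell_i\Big|\ \ge\ |R_S-\hat R_S| .
\]
This is the time average of the absolute gap of the iterates, so errors at different times cannot cancel.

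\begin{theorem}\label{thm:local}
Let $\epsilon_S=\min\{1,m\tau_S/n\}$. For every mini-batch algorithm and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Gamma_S\le CL\Big(\epsilon_S\log\frac{2}{\epsilon_S\delta}+\sqrt{\frac{\log(2/\delta)}{n}}\Big).
\]
\end{theorem}

No bound on $\tau_S$ has to be fixed in advance. Theorems~\ref{thm:beta} and~\ref{thm:local} are proved in Appendix~\ref{app:relax}.

\section{Matching examples}\label{sec:examples}

\begin{theorem}\label{thm:lower}
Let $L=1$, $n\ge C$ and $\delta\le c$, and let $m,\tau\in\mathbb N$ satisfy $\epsilon:=m\tau/n\le1/\log^2n$. Batches are drawn with replacement.
\begin{enumerate}
\item[(a)] For each $\beta\in[0,\epsilon]$ there are a learning problem and a $\beta$-SAS algorithm, with $\tau_T\le C\tau$ for all $T$, such that with probability at least $\delta$,
\[
R_S-\hat R_S\ge c\min\big\{1,\ \beta+\sqrt{\log(1/\delta)/n}\big\}.
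\]
There is also an algorithm with $\tau_T\le C\tau$ for all $T$ whose SAS coefficient is at least $\epsilon/2$.
\item[(b)] There are a learning problem and an algorithm such that, with probability at least $\delta$, both $\tau_S\le C\tau$ and
\[
R_S-\hat R_S\ge c\min\Big\{1,\ \epsilon\log\frac1{\epsilon\delta}+\sqrt{\log(1/\delta)/n}\Big\}.
\]
\end{enumerate}
All these algorithms satisfy Assumption~\ref{ass}.
\end{theorem}

The constructions are in Appendix~\ref{app:lower}. In particular, the logarithm that separates Theorem~\ref{thm:local} from \eqref{eq:uniform} is the true cost of knowing the relaxation time on one sample only.

\section{Discussion and conclusion}

For mini-batch algorithms, the relaxation time in epochs determines the worst-case generalization gap. This is a sharp form of the link between relaxation and generalization proposed in \cite{clgj}. We close with three remarks on scope.

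\emph{The hypotheses concern the state space.} Assumption~\ref{ass} asks for a unique invariant measure, whereas \cite{clgj} asks only for unique loss statistics. Symmetries that preserve the update and the loss can be factored out of $\W$ first. The relaxation time may be infinite for SGD without added noise. Our bounds say nothing in that case, or for full-batch training.

\emph{Mixing of the loss alone cannot replace $\tau$.} In Example~2 of Appendix~\ref{app:lower}, take $M\gg n$ and multiply the loss by a fair $\{0,1\}$ coin that is redrawn at every step. Each loss process then visits $0$ with probability at least $1/2$ at each step, whatever its past. Yet the gap is close to $1/2$.

\emph{Open points.} We do not know whether the factor $\log n$ in the hypothesis of Theorem~\ref{thm:main} is needed. Our examples are general update rules, and particular gradient methods may obey smaller bounds.

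\appendix

\section{Perturbation of the invariant measure}

In all proofs we scale the loss so that $L=1$.

\begin{lemma}\label{lem:cov}
Draw $d$ independent batches from a sample of size $j\ge2md$. Let $q\ge1-md/j$ be the probability that a given index is unused, and let $\Lambda_i=\one\{i\text{ unused}\}/q$. The covariance matrix of $(\Lambda_i)$ has norm at most $4md/j$. Consequently, for every square-integrable $Y$,
\[
\sum_i\big(\E[(\Lambda_i-1)Y]\big)^2\le\frac{4md}{j}\,\E Y^2 .
\]
\end{lemma}

\begin{proof}
The diagonal entries equal $v=1/q-1\le2md/j$, and the off-diagonal entries are all equal. One batch avoids two given indices with probability $(1-2/j)^m\le(1-1/j)^{2m}$ or $\frac{(j-m)(j-m-1)}{j(j-1)}\le(1-m/j)^2$, according to the sampling scheme. So the off-diagonal entries are nonpositive. By positive semidefiniteness they are at least $-v/(j-1)$. Absolute row sums are therefore at most $2v$. The last claim follows by duality.
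\end{proof}

Given an integer $\tau$, put $t=4\tau$ and $\rho=3/4$. A \emph{round} on $T$ draws $t$ batches from $T$ and an independent uniform $s\in\{1,\dots,t\}$, and performs the first $s$ updates. All $t$ batches count as used. The kernel of a round is $Q_T=\frac1t\sum_{s=1}^tP_T^s$.

\begin{lemma}\label{lem:pert}
Let $U$ be a sample with $\tau_U\le\tau$. Take norms and adjoints in $L^2(\mu)$, where $\mu=\mu_U$, and write $\Pi g=g-\mu g$. Call a subsample $T\subseteq U$ \emph{large} if $mt\,|U\setminus T|\le|U|/17$.
\begin{enumerate}
\item[(i)] If $T$ is large, then $Q_T\le\frac{17}{16}Q_U$ as kernels and $\|\Pi Q_Tg\|\le\rho\|\Pi g\|$. Equivalently to the latter, $Q_T^*$ has norm at most $\rho$ on mean-zero functions. Moreover, $\mu_T=f_T\mu$ with $\|f_T-1\|\le1$.
\item[(ii)] If the samples $\Ti$ are large, then $\|f_\Ti-f_T\|\le6\|Q_\Ti-Q_T\|$ and
\[
\sum_i(\mu_\Ti g-\mu_Tg)^2\le136\,\frac{mt}{|T|}\,\|g\|^2 .
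\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $(I-P_U)Q_U=(P_U-P_U^{t+1})/t$, the definition of $\tau_U$ gives $\|\Pi Q_Ug\|\le\frac12\|\Pi g\|$. A round on $T$ is a round on $U$ conditioned on all batches lying in $T$, an event of probability at least $16/17$. Hence $Q_T\le\frac{17}{16}Q_U$, and likewise $P_T\le\frac{17}{16}P_U$. The likelihood ratio of this conditioning has variance at most $1/16$, so Cauchy--Schwarz gives $|Q_Tg-Q_Ug|^2\le Q_U(g^2)/16$ pointwise. Thus $\|Q_T-Q_U\|\le1/4$. As $Q_T-Q_U$ vanishes on constants, the contraction bounds follow.

The operator $Q_T^*$ preserves positivity and integrals, and $\|Q_T^*1-1\|\le1/4$. Therefore $(Q_T^*)^N1$ converges to a density $f_T$ with $\|f_T-1\|\le1$. It is the only fixed point of $Q_T^*$ in $L^2(\mu)$ with integral one. The bounded operator $P_T^*$ commutes with $Q_T^*$ and preserves integrals, so $P_T^*f_T=f_T$. By Assumption~\ref{ass}, $f_T\mu=\mu_T$.

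(ii) Put $D_i=Q_\Ti-Q_T$. Then $(I-Q_T^*)(f_\Ti-f_T)=D_i^*f_\Ti$, which has mean zero, so
\[
f_\Ti-f_T=\sum_{N\ge0}(Q_T^*)^ND_i^*f_\Ti .
\]
Since $\|f_\Ti\|\le\sqrt2$, the first bound follows. The same formula gives $\mu_\Ti g-\mu_Tg=\langle f_\Ti,D_i\hat g\rangle$, where $\hat g=\sum_{N\ge0}\Pi Q_T^Ng$ does not depend on $i$ and $\|\hat g\|\le4\|g\|$. Largeness of $\Ti$ implies $|T|\ge16mt$. Lemma~\ref{lem:cov}, applied to one round on $T$, gives pointwise
\[
\sum_i(D_i\hat g)^2\le\frac{4mt}{|T|}\,Q_T(\hat g^2).
\]
Integrate against $\mu$ and use $Q_T\le\frac{17}{16}Q_U$. The constant is $2\cdot4\cdot\frac{17}{16}\cdot16=136$.
\end{proof}

\section{A concentration inequality by deletion}

Fix $1\le k<n$. For each sample $T$ with $n-k\le|T|\le n$, let $\nu_T$ be a probability measure on a space $\Omega$, depending measurably on $T$. Let $\xi:\mathcal Z\times\Omega\to[-1,1]$ be measurable, with $\E_{z\sim\D}\xi(z,\omega)=0$ for every $\omega$. Write $\xi_i=\xi(z_i,\cdot)$ and $X_T=\sum_{i\in T}\xi_i$.

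Fix numbers $a_j\in[1,2]$ and $b_s,\kappa_s\ge0$. Call a sample $T$ of size $j$ \emph{regular} if, for all integers $s\ge0$ and all measurable $\phi:\Omega\to[0,1]$,
\begin{align}
\Big|a_j\nu_T(X_T\phi)-\sum_i\nu_\Ti(\xi_i\phi)\Big|&\le jb_s(\nu_T\phi+2^{-s}),\label{eq:A}\\
\sum_i|\nu_T\phi-\nu_\Ti\phi|&\le j\kappa_s(\nu_T\phi+2^{-s}).\label{eq:B}
\end{align}
Let $G$ be the set of samples $T$, with $n-k\le|T|\le n$, such that every $T'\subseteq T$ with $|T'|>n-k$ is regular.

\begin{lemma}\label{lem:del}
Let $p\ge1$. Outside an event of probability at most $5e^{-p}$, $S\in G$ implies
\[
\frac1n\nu_S|X_S|\le C\Big(\sqrt{\frac pn}+\frac pk+\sum_{s\ge0}2^{-s}\min\{1,\ b_s+(p+s)\kappa_s\}\Big).
\]
\end{lemma}

\begin{proof}
Fix $s$ and put
\[
h=2^{-s},\quad r=p+s,\quad u=\log(e/h),\quad \Delta=\Delta_s=100\big(b_s+r\kappa_s+\sqrt{ru/n}+r/k\big),\quad x_0=n\Delta .
\]
We claim that
\begin{equation}\label{eq:claim}
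\Prob\big(S\in G,\ \nu_S\{X_S>x_0\}\ge eh\big)\le3e^{-r-1}.
\end{equation}
We may assume $\Delta\le1$. With $\lambda=2u/x_0$, define
\[
\phi_T=\min\{1,e^{\lambda(X_T-x_0)}\},\quad H_T=\nu_T\phi_T,\quad W_T=\one_G(T)\min\{1,H_T/(eh)\}^r,\quad \psi_T=W_T\phi_T .
\]
We use \eqref{eq:A} and \eqref{eq:B} only for these countably many functions $\phi_T$ and their analogues for $-\xi$. Requiring regularity only for them enlarges $G$ and makes it measurable.

For $T\sim\D^j$, let $A_j=\E[W_TH_T]\le1$ and $B_j=h\,\E W_T$. Splitting according to whether $H_T\ge h$ gives $B_j\le A_j+he^{-r}$. We show that $A_j$, unless it is already small, grows geometrically as $j$ decreases. For $j>n-k$, we bound
\[
\Sigma=\E\sum_i\nu_\Ti(\xi_i\psi_T)
\]
from both sides.

\emph{Lower bound.} For all $x$, we have $(x_0/2-x)e^{\lambda(x-x_0)}\le e^{-u}/(e\lambda)\le x_0h/14$. Hence $X_T\phi_T\ge\frac{x_0}2\phi_T-\frac{x_0h}{14}$, and \eqref{eq:A} gives
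\begin{equation}\label{eq:low}
\Sigma\ge\frac{x_0}2A_j-\frac{x_0}7B_j-jb_s(A_j+B_j).
\end{equation}

\emph{Upper bound.} Since $z_i$ is independent of $\Ti$, we have $\E\,\nu_\Ti(\xi_i\psi_\Ti)=0$. Put $H_i'=\nu_\Ti\phi_T$. Using $|x|=-x+2x_+$,
\[
\Sigma\le\E\sum_i\nu_\Ti|\psi_T-\psi_\Ti|
=j(A_{j-1}-A_j)+\E\sum_i\Big[W_T(H_T-H_i')+2\nu_\Ti(\psi_T-\psi_\Ti)_+\Big].
\]
The bracket vanishes if $T\notin G$. If $T\in G$, then $\Ti\in G$. Also $\phi_\Ti\ge e^{-\lambda}\phi_T$, so $H_\Ti\ge e^{-\lambda}H_i'$ and
\[
\psi_\Ti\ge e^{-(r+1)\lambda}\min\{1,H_i'/H_T\}^r\,\psi_T .
\]
Our choices give $r\lambda\le\Delta/5000$. By Bernoulli's inequality,
\[
\nu_\Ti(\psi_T-\psi_\Ti)_+\le W_TH_i'\big(2r\lambda+r(1-H_i'/H_T)_+\big)\le W_T\big(2r\lambda H_T+2r|H_T-H_i'|\big).
\]
Together with \eqref{eq:B}, this yields
\begin{equation}\label{eq:up}
\Sigma\le j(A_{j-1}-A_j)+j(4r\lambda+5r\kappa_s)(A_j+B_j).
\end{equation}

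\emph{Iteration.} We have $j(b_s+4r\lambda+5r\kappa_s)\le x_0/10$. Thus \eqref{eq:low} and \eqref{eq:up} imply
\[
j(A_{j-1}-A_j)\ge x_0\Big(\frac38A_j-\frac14B_j\Big)\ge\frac{x_0}8\,(A_j-2he^{-r}).
\]
So $y_j=A_j-2he^{-r}$ satisfies $y_{j-1}\ge(1+\Delta/8)y_j$ whenever $y_j\ge0$. Since $y_{n-k}\le1$,
\[
y_n\le(1+\Delta/8)^{-k}\le e^{-k\Delta/16}\le e^{-2r}\le he^{-r}.
\]
Hence $A_n\le3he^{-r}$. On the event in \eqref{eq:claim} we have $W_SH_S\ge eh$, and Markov's inequality proves the claim.

Apply \eqref{eq:claim} to $\pm\xi$ and all $s\ge0$. The failure probabilities sum to less than $5e^{-p}$. Outside these events, $S\in G$ implies $\nu_S\{|X_S|>n\Delta_s\}\le6\cdot2^{-s}$ for every $s$. Integrating the decreasing rearrangement of $|X_S|/n$ gives $\frac1n\nu_S|X_S|\le6\sum_s2^{-s}\min\{1,\Delta_s\}$, which proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

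Attach to every data point an independent uniform tag, ignored by the algorithm and the loss. Then $\D$ has no atoms and sample points are almost surely distinct. Put
\[
p=\log(5/\delta),\qquad N=\lceil16\log(n+1)\rceil,\qquad\alpha=mtN/n .
\]
Then $\rho^N\le(n+1)^{-4}$, and $p\alpha\le1/100$ if $c$ is small enough. In particular, $p\le n$.

\textbf{An enlarged state.} A \emph{stage} consists of $N$ rounds. Run one stage on $T$, starting from $\mu_T$. Let $\nu_T$ be the law of $\omega=(w,I)$, where $w$ is the final state and $I$ lists all data points in the $Nt$ batches. Define
\[
\xi(z,\omega)=\bar\ell(z,w)\,\one\{z\notin I\}.
\]
This is centered in $z$, since $I$ is a $\D$-null set. If $T$ has distinct points, then $z_i\notin I$ under $\nu_\Ti$, so
\begin{equation}\label{eq:loo}
\nu_\Ti\xi_i=\mu_\Ti\bar\ell_i .
\end{equation}

\textbf{Regularity.} Let $T$ have $j\in[n/2,n+1]$ distinct points and $\tau_T\le\tau$. We use Lemma~\ref{lem:pert} with $U=T$. Subsamples missing at most two points are large.

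Run two consecutive stages on $T$ from $\mu_T$. Let $w^0\sim\mu_T$ be the state between them, and let $\omega\sim\nu_T$ be the record of the second stage. Let $\Lambda_i$ and $\Lambda_i'$ be the variables of Lemma~\ref{lem:cov} for the first and second stages. They have the same $q\ge1/2$, and we set $a_j=1/q$.

Weighting by $\Lambda_i\Lambda_i'$ turns both stages into stages on $\Ti$. The second then starts from $\mu_TQ_\Ti^N$, which is within $\rho^N$ of $\mu_\Ti$ in $L^1$ by Lemma~\ref{lem:pert}(i). Therefore
\begin{equation}\label{eq:twostage}
\big|\nu_\Ti\chi-\E[\Lambda_i\Lambda_i'\chi(\omega)]\big|\le\rho^N\qquad\text{whenever }|\chi|\le1 .
\end{equation}
Apply Lemma~\ref{lem:cov} to all $2Nt$ batches, with $Y=\phi(\omega)$. By \eqref{eq:twostage} and Cauchy--Schwarz, the left side of \eqref{eq:B} is at most
\begin{equation}\label{eq:both}
C\sqrt{\alpha n\,\nu_T\phi}+j\rho^N .
\end{equation}

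For \eqref{eq:A}, observe that $\Lambda_i'\xi_i(\omega)=a_j\xi_i(\omega)$. By \eqref{eq:twostage}, the left side of \eqref{eq:A} is at most
\[
2\,|\E[Z\phi(\omega)]|+j\rho^N,\qquad\text{where }Z=\sum_i(\Lambda_i-1)\xi_i(\omega).
\]
Conditionally on the first stage, $\xi_i\xi_{i'}$ has mean $c_{ii'}(w^0)$, where
\[
c_{ii'}=q_{ii'}\,Q^N_{T\setminus\{i,i'\}}(\bar\ell_i\bar\ell_{i'})
\]
and $q_{ii'}$ is the probability that a stage avoids $i$ and $i'$. This includes the case $i=i'$. Lemma~\ref{lem:pert}(i) gives $\|\Pi c_{ii'}\|\le\rho^N$, and $\mu_Tc_{ii'}=\E[\xi_i\xi_{i'}]$. Since $|\Lambda_i-1|\le1$, Lemma~\ref{lem:cov} gives
\[
\E Z^2\le\sum_{i,i'}\Cov(\Lambda_i,\Lambda_{i'})\,\E[\xi_i\xi_{i'}]+j^2\rho^N\le\frac{4\alpha n}{j}\,\E\sum_i\xi_i^2+1\le5\alpha n .
\]
So the left side of \eqref{eq:A} is also bounded by \eqref{eq:both}. As $\sqrt H\le2^{s/2}(H+2^{-s})$ for $H\ge0$, the sample $T$ is regular with
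\[
b_s=\kappa_s=C2^{s/2}\sqrt{\alpha/n}+2^s\rho^N .
\]

\textbf{Conclusion.} Extend $S$ to $S^+\sim\D^{n+1}$ and apply Lemma~\ref{lem:del} at size $n+1$, with $k=\lfloor n/2\rfloor$. Almost surely $S^+\in G$. For the terms containing $2^s\rho^N$, use $\min\{1,x\}\le\sqrt x$. With probability at least $1-\delta$,
\[
\frac1n\nu_{S^+}|X_{S^+}|\le C\Big(\sqrt{p/n}+p/n+p\sqrt{\alpha/n}+\sqrt{p\rho^N}\Big)\le C\sqrt{p/n}.
\]
Now use the bound \eqref{eq:both} for the left side of \eqref{eq:A}, with $\phi=1$. By \eqref{eq:loo},
\[
\Big|\sum_{i=1}^{n+1}\mu_{S^+\setminus i}\bar\ell_i\Big|\le C\sqrt{pn}.
\]
The term $i=n+1$ has absolute value at most $1$. For $i\le n$, the sample $S^+\setminus i$ is, up to order, $S$ with $z_i$ replaced by $z_{n+1}$. Hence $|\mu_{S^+\setminus i}\bar\ell_i-\mu_S\bar\ell_i|\le2\beta$. Summing over $i\le n$ and dividing by $n$ completes the proof.\qed

\section{Proofs of Theorems~\ref{thm:beta} and~\ref{thm:local}}\label{app:relax}

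\begin{proof}[Proof of Theorem~\ref{thm:beta}]
We may take $\tau$ to be an integer. Let $d=\lfloor n/(17mt)\rfloor$. The claim is trivial if $d=0$. Otherwise fix $S$ and $i$, put $V=S\setminus i$, and let $U$ consist of $V$ and $d$ copies of $z_i$. Then $n\le|U|\le2n$ and $V$ is large in $U$.

For each copy $b$, the subsample $V\cup b$ equals $S$ up to order. Let $E_b$ be the event that a round on $U$ draws only from $V\cup b$ and uses $b$. These $d$ events are disjoint. If $w'$ is the endpoint of the round, then from every initial state
\[
Q_Sg=q\,Q_Vg+\E[\one_{E_b}g(w')]/\pi_0 .
\]
Here $q\ge1-mt/n$ is the probability that a round on $S$ avoids $i$, and $\pi_0\ge16/17$ is the probability that a round on $U$ draws only from $V\cup b$. Averaging over $b$ gives
\[
|Q_Sg-Q_Vg|\le\frac{17}{16}\Big(\frac{mt}n+\frac1d\Big)Q_U|g| .
\]
By Lemma~\ref{lem:pert}(ii), $\|\mu_S-\mu_V\|_{\rm TV}\le\|f_S-f_V\|\le Cm\tau/n$. Two samples that differ only in entry $i$ have the same $V$, so the triangle inequality finishes the proof.
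\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We first show that, for fixed $\epsilon\in(0,1]$ and $p\ge1$, outside an event of probability at most $5e^{-p}$,
\begin{equation}\label{eq:fixed}
\epsilon_S\le\epsilon\quad\Longrightarrow\quad\Gamma_S\le C\big(\epsilon\log(1/\epsilon)+p\epsilon+\sqrt{p/n}\big).
\end{equation}
This is trivial unless $m/n\le\epsilon\le1/68$. Put $\tau=\lfloor\epsilon n/m\rfloor$ and $k=\lfloor1/(68\epsilon)\rfloor$. We apply Lemma~\ref{lem:del} with $\nu_T=\mu_T$, $\xi=\bar\ell$ and $a_j=1$.

Suppose that $\epsilon_S\le\epsilon$. Then Lemma~\ref{lem:pert} applies with $U=S$, and all subsamples of size at least $n-k$ are large. Let $T\subseteq S$ have size $j>n-k$. By Lemma~\ref{lem:pert}(ii), condition \eqref{eq:B} holds with $\kappa_s=C2^s\sqrt{\epsilon/n}$.

To check \eqref{eq:A}, let $q\ge1-5\epsilon$ be the probability that a round on $T$ avoids $i$. Since $qQ_\Ti\le Q_T$, for every $N$ we have
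\[
q^Nf_\Ti\le(Q_T^*)^Nf_\Ti=f_T+\zeta,\qquad\|\zeta\|\le2\rho^N .
\]
Thus $(f_\Ti-f_T)_+\le(1-q^N)f_\Ti+|\zeta|$. Using $|x|=2x_+-x$, we obtain
\[
|\mu_T(\xi_i\phi)-\mu_\Ti(\xi_i\phi)|\le\mu_S\big(\phi\,|f_\Ti-f_T|\big)\le10N\epsilon\,\mu_T\phi+4\rho^N+3|\mu_T\phi-\mu_\Ti\phi| .
\]
Take $N=\lceil4\log(2^s/\epsilon)\rceil$, so that $\rho^N\le\epsilon2^{-s}$. Then \eqref{eq:A} holds with $b_s=C\epsilon(s+\log(1/\epsilon))+3\kappa_s$. Hence $S\in G$.

In Lemma~\ref{lem:del} we have $p/k\le Cp\epsilon$. By $\min\{1,x\}\le x^{2/3}$, the terms containing $\kappa_s$ contribute at most
\[
C\big(p\sqrt{\epsilon/n}\big)^{2/3}=C(p\epsilon)^{1/3}\big(\sqrt{p/n}\big)^{2/3}\le C\big(p\epsilon+\sqrt{p/n}\big).
\]
This proves \eqref{eq:fixed}.

It remains to let $\epsilon$ depend on $S$. Put $p=\log(20/\delta)$ and $F(\epsilon)=\epsilon(p+\log(1/\epsilon))$, which increases on $(0,1]$. For integers $a\ge0$ with $2^a\le\sqrt n$, define $\epsilon_a$ by $F(\epsilon_a)=2^a/\sqrt n$. Since $F(\epsilon)/\epsilon$ decreases, $\epsilon_{a+1}\ge2\epsilon_a$. Apply \eqref{eq:fixed} to each $\epsilon_a$ with $p_a=p+\min\{a,\log(1/\epsilon_a)\}$. The failure probabilities sum to at most $5e^{-p}\sum_a(e^{-a}+\epsilon_a)\le\delta$, and the bound at level $a$ is at most $C(F(\epsilon_a)+\sqrt{p/n})$. The least $a$ with $\epsilon_a\ge\epsilon_S$ satisfies $F(\epsilon_a)\le\max\{2F(\epsilon_S),n^{-1/2}\}$, which gives the theorem. If there is no such $a$, then $F(\epsilon_S)>1/2$ and the theorem follows from $\Gamma_S\le1$.
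\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $M=m\tau$. We construct rules with batch size one that satisfy \eqref{eq:poincare} with $\gamma\ge c/M$ on the relevant samples. For every sample, some power of each kernel will satisfy a Doeblin condition.

To pass to batch size $m$, process the $m$ points in turn and skip each with probability $1/2$. The kernel becomes $((I+P_T)/2)^m$, which has the same unique invariant measure. For mean-zero $g$, \eqref{eq:poincare} gives $\|(g+P_Tg)/2\|^2\le(1-\gamma/2)\|g\|^2$. The new relaxation time is therefore at most $\lceil(1-e^{-m\gamma/4})^{-1}\rceil\le C\tau$.

It suffices to attain each term of the lower bounds separately and then choose the example for the largest term. Examples~1 and~2 prove (a). Examples~1, 3 and~4 prove (b).

\paragraph{Example 1: the sampling term.} Take a single state and a Bernoulli$(1/2)$ loss. Then $\beta=0$ and $\tau_T=1$. By the standard lower bound on binomial tails, the gap is at least $c\min\{1,\sqrt{\log(1/\delta)/n}\}$ with probability at least $\delta$.

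\paragraph{Example 2: the term $\beta$.} The state has $M$ slots, and each step overwrites a uniformly chosen slot with the drawn point. Under $\mu_T$ the slots are independent and uniform on $T$, and the Efron--Stein inequality gives $\gamma=1/M$. Let $\D$ have no atoms, and let $\ell(z,w)=\one\{z\text{ is in no slot}\}$. Almost surely the gap equals $1-(1-1/n)^M\ge\epsilon/2$. The SAS coefficient is at least this number, and it is at most $\epsilon$ by coupling the slots. For smaller $\beta$, multiply the loss by $\beta/\epsilon$.

\paragraph{Example 3: the term $\epsilon\log(1/\epsilon)$.} Let $\D$ be uniform on a $20$-regular graph with $v=\lfloor n/(36\log n)\rfloor$ vertices whose random-walk kernel $K$ has norm at most $1/2$ on mean-zero functions. Such graphs exist for all large $v$ \cite{friedman}. Call $S$ \emph{balanced} if its empirical law $\hat\D$ satisfies $\frac12\D\le\hat\D\le\frac32\D$. By the Chernoff bound, this has probability at least $1-2/n^2$. Let $J$ be the largest integer with $MJ\,20^{2J}\le v/4$. Since $v/M\ge c\sqrt{n/M}$, we have $J\ge c\log(1/\epsilon)$.

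The state consists of $M$ registers $(x_0,\dots,x_{J-1})$ of vertices. A step picks one register uniformly and replaces it by $(z,x_0',\dots,x_{J-2}')$. Here $z$ is the drawn point and the $x_j'$ are independent random neighbors of the $x_j$. Under $\mu_S$ all entries are independent, and $x_j$ has law $\pi_j=\hat\D K^j$. If $S$ is balanced, then $\frac12\D\le\pi_j\le\frac32\D$, so
\[
\Var_{\pi_j}(Kg)\le\tfrac32\Var_\D(Kg)\le\tfrac38\Var_\D g\le\tfrac34\Var_{\pi_{j+1}}g .
\]
For independent pairs of random variables, the maximal correlation of the two vectors is the largest maximal correlation of a pair \cite{wits}. Apply this to the pairs $(x_j,x_j')$ and $(x_{J-1},z)$. The update of one register then has norm at most $\sqrt3/2$ on mean-zero functions. The Efron--Stein inequality over registers gives $\gamma\ge(1-\sqrt3/2)/M$.

Let $\ell(z,w)=0$ if, for some register and some $j$, the entry $x_j$ lies in the ball $B(z,j)$ of radius $j$ around $z$. Let $\ell(z,w)=1$ otherwise. Then
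\[
\langle\ell_z\rangle_S=\prod_{j<J}(1-q_j(z,S))^M,\qquad q_j(z,S)=\frac1n\sum_iK^j(z_i,B(z,j)).
\]
Let $S'$ be $S$ with $z_1$ replaced by an independent point $z'$. The gap $Y=R_S-\hat R_S$ has mean $\E[\langle\ell_{z_1}\rangle_{S'}-\langle\ell_{z_1}\rangle_S]$. The integrand is nonnegative, because
\[
q_j(z_1,S)-q_j(z_1,S')=\tfrac1n\big(1-K^j(z',B(z_1,j))\big)\ge0 .
\]
Balls of radius $j$ have at most $20^{j+1}$ vertices. So with probability at least $1/2$, $S$ is balanced and $z'$ is at distance at least $2J$ from $z_1$. On this event every difference above equals $1/n$, so $\langle\ell_{z_1}\rangle_{S'}\ge(1+MJ/n)\langle\ell_{z_1}\rangle_S$. Also $\langle\ell_{z_1}\rangle_S\ge1-\frac32MJ\,20^J/v\ge1/2$. Hence $\E Y\ge MJ/(4n)$.

A stationary state can be generated from independent noise and at most $MJ$ sample points, whose indices are independent of $S$. Given these, the remaining terms $\bar\ell_i(w)$ are independent and centered. Jensen's inequality gives $(\E Y^2)^{1/2}\le MJ/n+n^{-1/2}$. If $MJ<\sqrt n$, Example~1 already gives the required bound. Otherwise, the Paley--Zygmund inequality gives $Y\ge MJ/(8n)$ with probability at least $1/256$. Discarding unbalanced samples leaves probability at least $\delta$.

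\paragraph{Example 4: the term $\epsilon\log(1/\delta)$.} Let $k=\lceil n/M\rceil$, $p=\min\{k,\log(1/\delta)\}$ and $\Delta=c_1p/k$, where $c_1$ is a small constant. Then $\Delta\ge c\min\{1,\epsilon\log(1/\delta)\}$, and our hypotheses make $p$ larger than any fixed constant. By Example~1 we may assume $\Delta\ge\sqrt{p/n}$. This gives $k\le c_1n\Delta$ and $1/\Delta\le n\Delta$.

\emph{The data.} Let $b$ and $F$ be the mass and distribution functions of Bin$(n,1/2)$, and let $a=\lfloor n/2-n\Delta\rfloor$. For $n/2-3n\Delta\le y<n$ we have $b(y)/b(y+1)=(y+1)/(n-y)\ge1-12\Delta$. For $a\le x<a+k$, summing $b(x-s)$ over $0\le s\le1/\Delta$ gives $F(x)\ge c\,b(x+1)/\Delta$. Hence
\[
F(a+k)\le(1+C\Delta)^kF(a)\le e^{Cc_1p}F(a).
\]
Also $F(a+k)\le1/2$. A data point consists of a uniform tag and $d=\lfloor1/(2F(a+k))\rfloor$ independent fair bits $z^{(1)},\dots,z^{(d)}$. Let $E$ be the event that the tags are distinct, one coordinate $l_*$ has at most $a$ ones in $S$, and every other coordinate has more than $a+k$ ones. Then
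\[
\Prob(E)=d\,F(a)(1-F(a+k))^{d-1}\ge\tfrac18e^{-Cc_1p}\ge\delta .
\]
Put $r=n-k$. On $E$, in every $r$-point subset of $S$, the coordinate $l_*$ has strictly fewer ones than any other.

\emph{The chain.} The states are pairs $(A,l)$ with $|A|<r$ and $l\in\{1,\dots,d\}$, at level $|A|$, and pairs $(A,\star)$ with $|A|\le r$, at level $2r-|A|$. Here $A$ is a set of data points. A step attempts a down move with probability $1/2$, attempts an up move with probability $k/(8n)$, and otherwise does nothing.
\begin{itemize}
\item From $(A,l)$, a down move deletes a uniform element of $A$. An up move inserts the drawn point, and changes the label to $\star$ if the size reaches $r$.
\item From $(A,\star)$, an up move deletes a uniform element. If $|A|<r$, a down move inserts the drawn point. If $|A|=r$, a down move sets the label to the first coordinate with the fewest ones in $A$, and then deletes a uniform element.
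\end{itemize}
Inserting a point already present, or deleting from the empty set, has no effect.

On $E$, the states with $A\subseteq S$ and label $l_*$ or $\star$ form a finite closed irreducible class. Every move in it can be undone, and the probability of a move depends only on the two levels involved. The chain on this class is therefore reversible. Call its kernel $P$ and its invariant law $\mu$.

From every positive level, the chain moves down with probability at least $k/(2n)$. From every level, it moves up with probability at most $k/(8n)$. Thus the masses of successive levels decrease by a factor of at least $4$, and $o=(\emptyset,l_*)$ has mass at least $3/4$. The function $V=2^{\rm level}$ satisfies $PV\le(1-k/(8n))V$ away from $o$. If $g(o)=0$, reversibility and the inequality $2g(x)g(y)\le g(x)^2\frac{V(y)}{V(x)}+g(y)^2\frac{V(x)}{V(y)}$ give
\[
\langle g,Pg\rangle_\mu\le\mu(g^2\,PV/V)\le\Big(1-\frac k{8n}\Big)\mu(g^2).
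\]
Applying this to $g-g(o)$ proves \eqref{eq:poincare} with $\gamma=k/(8n)\ge1/(8M)$.

Finally, let every step reset the state to $(\emptyset,\star)$ with a small probability $\eta>0$. This gives a Doeblin condition for every sample. The finite chain above is the same, up to relabeling, for all $S\in E$. By continuity, one sufficiently small $\eta$ keeps $\gamma\ge1/(16M)$ and $\mu_S(o)\ge1/2$ for all of them. Let the loss be $z^{(l)}$ at states with label $l$, and $0$ at states with label $\star$. On $E$,
\[
R_S-\hat R_S\ge\mu_S(o)\,(1/2-a/n)\ge\Delta/2 .
\]
This completes the proof of Theorem~\ref{thm:lower}.\qed

\end{document}
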